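# Greedy Policy with Adaptive Submodularity Ratio: Short Proofs by Exchange and Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Fujii and Sakaue that $\ell$ adaptive greedy steps achieve a $1-\exp(-\gamma\ell/k)$ fraction of the value of any policy of height $k$, where $\gamma$ is the adaptive submodularity ratio. The proof exchanges coin tosses for greedy steps, one at a time. It needs neither a recurrence nor a lemma on concatenated policies. We also reprove their tight bound $\gamma\ge (k+1)/2k$ for bipartite influence maximization in the triggering model, by comparing two independent activation times. This comparison extends their bound on the adaptivity gap from the linear threshold model to the triggering model.

## 1. Introduction

In adaptive stochastic optimization, elements are selected one by one, and each selection reveals information that can guide the next. The greedy policy always takes an element of largest expected gain. Golovin & Krause (2011) proved that it is a $(1-1/e)$-approximation for adaptive monotone, adaptive submodular objectives.

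Many natural objectives are not adaptive submodular, however. To handle them, Fujii & Sakaue (2019) introduced the *adaptive submodularity ratio*. Their main theorem bounds the performance of the greedy policy in terms of this ratio. Their longest proof bounds the ratio for their motivating problem, influence maximization on bipartite graphs in the triggering model.

The first of these proofs imports a characterization of adaptive monotonicity by concatenated policies, and then derives and solves a recurrence. The second decomposes a policy tree and analyzes a quadratic form. We show that these steps can be avoided.

**Our Contribution.** We prove both theorems at full strength from the definitions. All we use about a policy is that it makes the same decisions as long as it sees the same states.

- We prove the greedy guarantee by a single exchange. Toss $\ell$ coins, each of which wins the entire solution of the competing policy with probability $\gamma/k$. Trading a coin for a greedy step never lowers the expected value. The approximation ratio is therefore at least the probability that some coin wins.
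- We prove the bound $(k+1)/2k$ by resampling the edges into one vertex. Symmetry between the two samples accounts for $1/2$, and ties account for $1/2k$.
- We deduce that the adaptivity gap in the bipartite triggering model is at least $(k+1)/2k$. This entry is blank in Table 1 of Fujii & Sakaue (2019).

*Table 1. Ingredients of the proofs.*

| Result | Fujii & Sakaue (2019) | This paper |
|---|---|---|
| Greedy guarantee (their Theorem 1) | One-step bound, concatenated policies, Lemma A.8 of Golovin & Krause, recurrence | One-step bound, exchange |
| Ratio $(k+1)/2k$ (their Theorem 3) | Duplication of vertices, expansion into posterior gains, splitting of the policy tree, cases on path length, orthogonal change of basis | Independent copy, inclusion–exclusion, Cauchy–Schwarz |

**Organization.** Section 2 fixes the definitions, and Section 3 records the fact about policies that we use. Section 4 treats the greedy guarantee, and Section 5 treats influence maximization. Section 6 compares the arguments with earlier ones. Complete proofs are in the appendices.

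## 2. Preliminaries

**Adaptive Stochastic Optimization.** Let $V$ be a finite ground set and $\mathcal Y$ a set of states. A random realization $\Phi\colon V\to\mathcal Y$ is drawn from a prior $p$. A *partial realization* $\psi$ assigns states to a subset $\mathrm{dom}(\psi)\subseteq V$, and $\Phi\sim\psi$ denotes the event that $\Phi$ extends $\psi$. We use the notation of discrete priors and consider only partial realizations of positive probability. Remark 1 covers general priors.

A *policy* $\pi$ selects a new element or stops, as a function of the observations made so far. Its *run* on a realization $\phi$ starts with no observations and selects a set $E(\pi,\phi)$. Let $\Pi_k$ be the set of policies of height at most $k$, that is, those that never select more than $k$ elements. Throughout, $k\ge1$. Policies are deterministic, and the results extend to randomized ones by averaging.

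For an objective $f\colon 2^V\times\mathcal Y^V\to\mathbb R_{\ge0}$, put $f_{\mathrm{avg}}(\pi)=\mathbb E[f(E(\pi,\Phi),\Phi)]$.

**Adaptive Monotonicity.** The expected marginal gains of an element and of a policy are

$$
\begin{aligned}
\Delta(v|\psi)&=\mathbb E\big[f(\mathrm{dom}(\psi)\cup\{v\},\Phi)-f(\mathrm{dom}(\psi),\Phi)\,\big|\,\Phi\sim\psi\big],\\
\Delta(\pi|\psi)&=\mathbb E\big[f(\mathrm{dom}(\psi)\cup E(\pi,\Phi),\Phi)-f(\mathrm{dom}(\psi),\Phi)\,\big|\,\Phi\sim\psi\big].
\end{aligned}
$$

Note that $\Delta(v|\psi)=0$ for $v\in\mathrm{dom}(\psi)$. We call $f$ *adaptive monotone* with respect to $p$ if $\Delta(v|\psi)\ge0$ for all $v$ and $\psi$.

**Adaptive Submodularity Ratio.** The ratio was introduced as a minimum of quotients. We state the same definition with the denominators cleared.

**Definition 1** (Fujii & Sakaue, 2019). For adaptive monotone $f$, the ratio $\gamma_{\psi,k}$ is the largest $\gamma\in[0,1]$ such that

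$$
\gamma\,\Delta(\pi|\psi')\le\sum_{v\in V}\Pr\big(v\in E(\pi,\Phi)\,\big|\,\Phi\sim\psi'\big)\,\Delta(v|\psi') \tag{1}
$$

for all $\psi'\subseteq\psi$ and $\pi\in\Pi_k$. Further, $\gamma_{\ell,k}=\min_{|\psi|\le\ell}\gamma_{\psi,k}$.

## 3. Replaying a Policy

A policy cannot distinguish two realizations until it has selected an element on which they differ. We use this familiar fact in two forms.

**Lemma 1.**

(a) *Suppose $\phi$ and $\phi'$ agree outside $D\subseteq V$. The runs of a policy on $\phi$ and $\phi'$ make the same selections up to and including the first selection from $D$. If either run avoids $D$, the runs are identical.*

(b) *Run one or more policies separately on $\Phi$, and let $\Psi$ be the union of their observations. For each value $\psi$ of $\Psi$, the events $\Psi=\psi$ and $\Phi\sim\psi$ coincide, and $\psi$ determines all the runs.*

The proof is in Appendix A.

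## 4. Adaptive Greedy Algorithm

At step $i$, the adaptive greedy algorithm selects an element $v_i\in V$ maximizing $\Delta(v|\psi_{i-1})$, where $\psi_{i-1}$ consists of its earlier observations. Ties are broken by any fixed rule, and selecting an element again has no effect. The following is the main theorem of Fujii & Sakaue (2019, Theorem 1).

**Theorem 1.** *Let $f\colon 2^V\times\mathcal Y^V\to\mathbb R_{\ge0}$ be adaptive monotone with respect to $p$, and let $\pi$ perform $\ell$ greedy steps. Every $\pi^*\in\Pi_k$ satisfies*

$$
f_{\mathrm{avg}}(\pi)\ \ge\ \Big(1-\Big(1-\frac{\gamma_{\ell,k}}{k}\Big)^{\ell}\Big)f_{\mathrm{avg}}(\pi^*)\ \ge\ \Big(1-\exp\Big(-\frac{\gamma_{\ell,k}\,\ell}{k}\Big)\Big)f_{\mathrm{avg}}(\pi^*).
$$

*Proof sketch.* Take $\ell$ coins, each winning $E(\pi^*,\Phi)$ with probability $\gamma_{\ell,k}/k$, and trade them for greedy steps from first to last. If a later coin wins, the current coin is redundant, and a greedy step does no harm by monotonicity. If no later coin wins, (1) shows that a greedy step is worth at least as much as the current coin.

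Appendix B contains the full proof.

## 5. Adaptive Influence Maximization

Consider a bipartite graph with edges directed from sources $V$ to sinks $U$, and weights $w\colon U\to\mathbb R_{\ge0}$. In the *triggering model* (Kempe et al., 2003), each sink $u$ draws a set $T_u$ of its in-neighbors. These sets are independent across sinks, and each has an arbitrary distribution.

Selecting $v$ reveals its live outgoing edges, that is, the state $\Phi(v)=\{u: v\in T_u\}$. The objective is the total weight of activated sinks,

$$
f(S,\Phi)=\sum_{u\in U}w(u)\,\mathbf 1[S\cap T_u\ne\emptyset].
$$

It is monotone in $S$ for every realization, and hence adaptive monotone. The linear threshold model is the case where $|T_u|\le1$ always holds.

### 5.1 Bound of Adaptive Submodularity Ratio

The next statement is Theorem 3 of Fujii & Sakaue (2019).

**Theorem 2.** *In the bipartite triggering model, for every graph, weight function, partial realization $\psi$ and $k\ge1$,*

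$$
\gamma_{\psi,k}\ge\frac{k+1}{2k}.
$$

Together with Theorem 1, this gives the ratio $1-\exp(-(k+1)/2k)$ for $k$ greedy steps. Theorem 2 follows by summing the next inequality over the sinks.

**Lemma 2.** *Let $\pi\in\Pi_k$ and $S=E(\pi,\Phi)$. Let $T=T_u$ for a sink $u$, and let $T'$ be a copy of $T$ independent of $\Phi$. Then*

$$
\Pr(S\cap T'\neq\emptyset)\ \ge\ \frac{k+1}{2k}\,\Pr(S\cap T\ne\emptyset).
$$

*Proof sketch.* Run $\pi$ once with $T$ and once with $T'$, leaving the other sinks unchanged. The runs agree until one of them activates $u$. So $S$ meets $T'$ whenever the second run activates $u$ no later than the first. Given the other sinks, the two activation times are independent and identically distributed, with at most $k$ finite values.

Both full proofs are in Appendix C. The tight instance of Fujii and Sakaue shows where the constant comes from.

**Example 1.** Take one sink of weight $1$ with $T=\{v_\tau\}$, where $\tau$ is uniform on $\{1,\dots,k\}$. Let $\pi$ select $v_1,v_2,\dots$ until the sink is activated, so that $\Delta(\pi|\emptyset)=1$. For $\psi'=\emptyset$, the right side of (1) equals $\Pr(\tau'\le\tau)=(k+1)/2k$, where $\tau'$ is an independent copy of $\tau$.

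### 5.2 Bound of Adaptivity Gap

The adaptivity gap compares the best fixed set with the best policy:

$$
\mathsf{GAP}_k(f,p)=\frac{\max_{|M|\le k}\mathbb E[f(M,\Phi)]}{\max_{\pi\in\Pi_k}f_{\mathrm{avg}}(\pi)},
$$

with $0/0=1$. In Lemma 2, the set $S$ is chosen without any knowledge of $T'$. The lemma therefore also bounds this quantity.

**Proposition 1.** *In the bipartite triggering model, $\mathsf{GAP}_k(f,p)\ge (k+1)/2k$.*

See Appendix C for the proof.

## 6. Related Work

**Comparison with Fujii & Sakaue (2019).** Theorems 1 and 2 are theirs. Their proof of Theorem 1 is already short once Lemma A.8 of Golovin & Krause (2011) is granted, so the saving in length is greater for Theorem 2.

For Theorem 1, we keep their one-step bound, which is (2) below. Their recurrence also requires that adding a whole greedy prefix to $\pi^*$ does not lower its value, and this is the role of the imported lemma. The exchange adds only one element, so the definition of adaptive monotonicity suffices. The final factor is then read off as a probability.

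For Theorem 2, we follow them in treating one sink at a time. The probability of the event $\mathcal A$ in Appendix C occurs in their calculation as a sum along a path of the policy tree, which they bound through a quadratic form. The coupling gives this lower bound without decomposing the tree, and symmetry evaluates it. Their bound $(k+1)/2k$ on the adaptivity gap relies on the linearity of the expected objective in the linear threshold model, which Proposition 1 does not need. We do not revisit their general theorem on adaptivity gaps or their results on feature selection.

**Analyses of Greedy Algorithms.** The recurrence goes back to Nemhauser et al. (1978). Das & Kempe (2011) adapted it to the submodularity ratio, and Golovin & Krause (2011) adapted it to policies. Weitzman & Sabato (2024), extending Esfandiari et al. (2021), use the adaptive submodularity ratio to obtain guarantees in terms of expected cost for policies that stop at a threshold.

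Comparing an algorithm step by step with a hypothetical randomized one is an established technique; see Devanur et al. (2019) for online allocation. The geometric weights generated by our coins are those that unroll the usual recurrence, and they also appear in the distorted greedy algorithm of Harshaw et al. (2019). We are not aware of an earlier proof of Theorem 1 by this exchange.

**Adaptivity Gaps.** The idea of evaluating the selections of a policy on an independent realization comes from stochastic probing (Gupta et al., 2016; 2017; Bradac et al., 2019). The closest analogue of Lemma 2 is the stem lemma of Gupta et al. (2017), which gives the factor $1/2$ for independent elements. In Lemma 2, the edges into a sink may be arbitrarily correlated. For the independent cascade model on bipartite graphs, Chen & Peng (2019) proved the tight bound $\mathsf{GAP}_k\ge1-1/e$.

# Appendices

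## A. Proof for Replaying a Policy

*Proof of Lemma 1.* (a) Until an element of $D$ has been selected, the two runs have made the same observations, so their next decisions agree.

(b) Let $\phi$ produce the observations $\psi$, and let $\phi'$ extend $\psi$. By (a) with $D=V\setminus\mathrm{dom}(\psi)$, the runs on $\phi'$ are those on $\phi$, so $\phi'$ also produces $\psi$. Conversely, every realization that produces $\psi$ extends it. ∎

**Remark 1.** The argument for (b) shows that, for each of the finitely many $L\subseteq V$, the event $\mathrm{dom}(\Psi)=L$ depends only on $\Phi|_L$. On that event, conditioning on $\Psi$ is thus the same as conditioning on $\Phi|_L$. With this reading, the next proof also applies to non-discrete priors, under the usual measurability and integrability assumptions.

## B. Proof for the Adaptive Greedy Algorithm

*Proof of Theorem 1.* Put $c=\gamma_{\ell,k}/k\in[0,1]$ and $S^*=E(\pi^*,\Phi)$, and write $f(X)$ for $f(X,\Phi)$. Toss $\ell$ coins, independent of each other and of $\Phi$, each winning with probability $c$. Let $B_i=S^*$ if coin $i$ wins and $B_i=\emptyset$ otherwise. With $v_1,\dots,v_\ell$ the greedy selections on $\Phi$, define

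$$
H_i=\{v_1,\dots,v_i\}\cup B_{i+1}\cup\dots\cup B_\ell \qquad (0\le i\le\ell).
$$

Then $\mathbb E f(H_\ell)=f_{\mathrm{avg}}(\pi)$. Since $H_0=S^*$ whenever some coin wins, and $f\ge0$, we have

$$
\mathbb E f(H_0)\ge\big(1-(1-c)^\ell\big)f_{\mathrm{avg}}(\pi^*)\ge\big(1-e^{-c\ell}\big)f_{\mathrm{avg}}(\pi^*).
$$

It remains to show that $f(H_i)-f(H_{i-1})$ has nonnegative expectation. Fix the outcomes of coins $i+1,\dots,\ell$.

*Case 1: one of them wins.* Condition on the observations $\psi$ made by $\pi^*$ and by the first $i-1$ greedy steps. These determine $v_i$, and we have $H_{i-1}=\mathrm{dom}(\psi)$ and $H_i=\mathrm{dom}(\psi)\cup\{v_i\}$. By Lemma 1(b), the expected difference is $\Delta(v_i|\psi)\ge0$.

*Case 2: none of them wins.* Condition on the observations $\psi$ made by the first $i-1$ greedy steps. Now $H_{i-1}=\mathrm{dom}(\psi)\cup B_i$ and $H_i=\mathrm{dom}(\psi)\cup\{v_i\}$. By Lemma 1(b), the expected difference is $\Delta(v_i|\psi)-c\,\Delta(\pi^*|\psi)$. This is nonnegative because

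$$
c\,\Delta(\pi^*|\psi)\le\frac1k\sum_{v\in V}\Pr(v\in S^*\mid\Phi\sim\psi)\,\Delta(v|\psi)\le\Delta(v_i|\psi). \tag{2}
$$

The first inequality is (1). The second holds because the probabilities sum to at most $k$, and $v_i$ maximizes the nonnegative function $\Delta(\cdot|\psi)$. ∎

## C. Proofs for Adaptive Influence Maximization

*Proof of Lemma 2.* It suffices to prove the inequality conditionally on the triggering sets of all sinks other than $u$, so fix them. Let $\Phi'$ be $\Phi$ with $T$ replaced by $T'$.

Let $\tau$ be the first step at which the run of $\pi$ on $\Phi$ selects a vertex of $T$, or $\infty$ if there is none. Define $\tau'$ in the same way from $\Phi'$ and $T'$. Then $\tau$ and $\tau'$ are independent and identically distributed on $\{1,\dots,k,\infty\}$. Put $s=\Pr(\tau\le k)=\Pr(S\cap T\ne\emptyset)$.

The realizations $\Phi$ and $\Phi'$ agree outside $T\cup T'$. By Lemma 1(a), the two runs make the same selections up to and including step $\min(\tau,\tau')$. Hence $S$ meets $T'$ on the event $\mathcal A=\{\tau'\le\min(\tau,k)\}$. The event $\mathcal B=\{\tau\le\min(\tau',k)\}$ has the same probability as $\mathcal A$, so

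$$
\begin{aligned}
2\Pr(S\cap T'\ne\emptyset)&\ge\Pr(\mathcal A\cup\mathcal B)+\Pr(\mathcal A\cap\mathcal B)\\
&=1-(1-s)^2+\sum_{i=1}^k\Pr(\tau=i)^2\\
&\ge 2s-s^2+\frac{s^2}{k}\ \ge\ \frac{k+1}{k}\,s.
\end{aligned}
$$

The last line uses the Cauchy–Schwarz inequality and then $s^2\le s$. ∎

*Proof of Theorem 2.* Fix $\psi'\subseteq\psi$ and $\pi\in\Pi_k$, and take all probabilities conditionally on $\Phi\sim\psi'$. This event prescribes $T_u\cap\mathrm{dom}(\psi')$ separately for each $u$. The triggering sets therefore remain independent, and Lemma 2 applies to their conditional distributions.

Let $U_0$ be the set of sinks not activated in $\psi'$. Let $S=E(\pi,\Phi)$, and let $T'_u$ be a copy of $T_u$ independent of $\Phi$. Since $\Delta(v|\psi')=\sum_{u\in U_0}w(u)\Pr(v\in T'_u)$, we obtain

$$
\begin{aligned}
\sum_{v\in V}\Pr(v\in S)\,\Delta(v|\psi')&=\sum_{u\in U_0}w(u)\,\mathbb E|S\cap T'_u|\\
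&\ge\frac{k+1}{2k}\sum_{u\in U_0}w(u)\Pr(S\cap T_u\ne\emptyset)=\frac{k+1}{2k}\,\Delta(\pi|\psi').
\end{aligned}
$$

This is (1) with $\gamma=(k+1)/2k$. ∎

*Proof of Proposition 1.* Let $\pi\in\Pi_k$ and $S=E(\pi,\Phi)$. Let $\tilde\Phi$ be an independent copy of $\Phi$, with triggering sets $T'_u$. Since $|S|\le k$ and $S$ is independent of $\tilde\Phi$, Lemma 2 gives

$$
\max_{|M|\le k}\mathbb E[f(M,\Phi)]\ \ge\ \mathbb E[f(S,\tilde\Phi)]=\sum_{u\in U}w(u)\Pr(S\cap T'_u\ne\emptyset)\ \ge\ \frac{k+1}{2k}\,f_{\mathrm{avg}}(\pi).
$$

Maximizing over $\pi$ completes the proof. ∎
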